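# The Least Opportunity Cost of a Finite Deterministic Dynamic Program: A Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A planner who expects a long horizon, but does not know its length, must use one policy for all horizons. Flynn [7–9] measures the resulting loss by the *opportunity cost* $\mathrm{OC}(\pi,s)$. This is the upper limit, as $N\to\infty$, of the amount by which the $N$-stage cost of a policy $\pi$ from the state $s$ exceeds the optimal $N$-stage cost. For deterministic dynamic programs he proposes the *steady state policy* (SSP), which travels to a target $s^*$ and remains there. Under the hypotheses recalled in Section 2, he proves [9, Theorem 6.1] that an SSP satisfies

$$\mathrm{OC}(\pi,s)=O_G(\pi,s)+O(s,s^*)+\mathrm{OC}(s^*). \tag{1.1}$$

A good route to $s^*$ makes the first term arbitrarily small. The second is a penalty for visiting $s^*$, and the third is a penalty for remaining there. Reference [9] leaves the second alone, and reduces the third only when the horizon is known.

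This paper asks whether these two penalties have to be added. More generally, how far below the opportunity cost of a simple policy can the *least opportunity cost* $\mathrm{OC}_*(s)=\inf_\pi \mathrm{OC}(\pi,s)$ lie, and how hard is it to find? Policies are nonrandomized unless we say otherwise.

Section 3 treats compact state spaces, under the hypotheses of (1.1). A policy that returns to $s^*$ infinitely often must pay each penalty, but it may be able to pay them at different horizons. Its opportunity cost is at least their *maximum*, and can equal it. Such a policy can therefore halve the opportunity cost of the best SSP with that target, and can do no better.

Sections 4 through 7 treat finite models, given as explicit networks with $n$ states and rational costs. For these the factor two is an exact threshold.

1. For each initial state $s$, one can compute in polynomial time a *stationary* policy whose opportunity cost at $s$ is at most $2\,\mathrm{OC}_*(s)$ (Theorem 5.1). No steady state is needed.
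2. Approximating $\mathrm{OC}_*(s)$ within any smaller factor is PSPACE-hard. Indeed, it is PSPACE-hard to tell whether $\mathrm{OC}_*(s)$ is the sum or the maximum of the two penalties. Deciding whether a given SSP has the least opportunity cost is PSPACE-complete. This holds even with a single steady state, bounded integer costs, and all states accessible from one another (Theorem 7.1 and Corollary 7.1).
3. An eventually periodic policy with period at most $\exp((1+o(1))\sqrt{n\ln n})$ always attains $\mathrm{OC}_*(s)$. In some models, an eventually periodic policy needs period $\exp((1-o(1))\sqrt{n\ln n})$ to achieve any factor below two (Theorems 5.2 and 6.1).

By contrast, the finite horizon, discounted, and average cost problems for explicit deterministic models are all solvable in polynomial time [14].

The closest work we know outside [7–9] concerns weighted automata. A finite deterministic dynamic program is such an automaton over a one-letter alphabet. For arbitrary alphabets, Aminof *et al.* [2] decide in polynomial time whether choices made online can be optimal on every word. Filiot *et al.* [6] prove that allowing a positive additive regret makes this problem EXPTIME-complete. Their lower bound uses an adversary who selects letters, and our problem has no such adversary. For one letter, Almagor *et al.* [1] prove that determinization and several related problems are coNP-complete. To our knowledge, neither the factor two nor the complexity of $\mathrm{OC}_*(s)$ has been obtained before.

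Several of our tools are borrowed. Lemma 5.1(a) is a form of the known periodicity of optimal costs; see [3] and [1, Theorem 3]. Cycles of coprime lengths are used for lower bounds in [5, 16]. The serial evaluation of a PSPACE problem with very little memory is due to Cai and Furst [4]. The idea of combining it with Chinese remainder representation is due to Göller and Lohrey [10]. We prove the versions that we need.

## 2. The Model

We use the model of [9]. The state space $S$ and the action space $A$ are compact subsets of Euclidean spaces. The set $D$ of feasible pairs $(a,x)$ is closed, and each state has a feasible action. The cost $c(a,x)$ is bounded and lower semicontinuous, and the next state $t(a,x)$ is continuous.

A *path* is a sequence of consecutive feasible transitions. A finite path $\xi$ has length $|\xi|$ and cost $c(\xi)$. A *policy* assigns to each initial state $s$ an infinite path, called its *trajectory*. We write $x_N$ for the state after $N$ stages, so $x_0=s$. A policy is *stationary* if its action depends only on the current state.

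Let $V^N_\pi(s)$ be the cost of the first $N$ stages under $\pi$, and let $V^N_*(s)=\min_\pi V^N_\pi(s)$. Then

$$\mathrm{OC}(\pi,s)=\limsup_N\,[V^N_\pi(s)-V^N_*(s)],\qquad \mathrm{OC}_*(s)=\inf_\pi \mathrm{OC}(\pi,s). \tag{2.1}$$

Adding a constant to $c$ changes neither quantity.

Call $s^*$ a *steady state* if some action leads from $s^*$ to itself, and let $c_f(s^*)$ be the least cost of such an action. An SSP with target $s^*$ reaches $s^*$ in finitely many stages and then repeats this cheapest action. A function $W$ is *excessive at* $s^*$ if $W(s^*)=0$ and

$$c(a,x)+W(t(a,x))\ge W(x)+c_f(s^*),\qquad (a,x)\in D.$$

**Assumption 2.1.** The steady state $s^*$ is accessible from $s$. Some function excessive at $s^*$ is finite and bounded above on the set of states accessible from $s$.

Let $V^M(s,s^*)$ be the least cost of an $M$-stage path from $s$ to $s^*$, or $\infty$ if there is none. Define

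$$\begin{aligned}
\mathrm{OC}(s^*)&=\lim_N\,[Nc_f(s^*)-V^N_*(s^*)],\\
W^G(s)&=\lim_M\,[V^M(s,s^*)-Mc_f(s^*)],\\
V^\infty(s)&=\liminf_N\,[V^N_*(s)-V^N_*(s^*)],\\
O(s,s^*)&=W^G(s)-V^\infty(s).
\end{aligned} \tag{2.2}$$

The sequence defining $W^G(s)$ is nonincreasing. Under Assumption 2.1, Theorems 5.1 and 6.1 of [9], applied with domain $\{s,s^*\}$, give three facts. The quantities in (2.2) are finite. The penalties $O(s,s^*)$ and $\mathrm{OC}(s^*)$ are nonnegative. Their sum is the infimum of $\mathrm{OC}(\pi,s)$ over the SSPs with target $s^*$.

The model is *finite* if $S$ and $A$ are finite. We then regard it as a network with $n=|S|$ nodes and one arc for each feasible pair. A *cycle* is a closed path with no other repetition of nodes. In statements about computation, the input is $s$ together with the list of arcs and their rational costs.

## 3. Policies That Return to the Target

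The state space in this section need not be finite.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and consider the trajectory of a policy $\pi$ from $s$.*

(a) *If it visits $s^*$, then $\mathrm{OC}(\pi,s)\ge O(s,s^*)$.*

(b) *If it visits $s^*$ infinitely often, then*
$$\mathrm{OC}(\pi,s)\ge\max\{O(s,s^*),\mathrm{OC}(s^*)\}.$$

(c) *If it visits $s^*$ infinitely often and $V^N_*(s)-V^N_*(s^*)$ converges, then*
$$\mathrm{OC}(\pi,s)\ge O(s,s^*)+\mathrm{OC}(s^*).$$

*Proof.* We may assume $c_f(s^*)=0$. Then $V^N_*(s^*)\to-\mathrm{OC}(s^*)$, so

$$\liminf_N V^N_*(s)=V^\infty(s)-\mathrm{OC}(s^*). \tag{3.1}$$

If $x_M=s^*$, then $V^N_\pi(s)\ge W^G(s)+V_*^{N-M}(s^*)$ for $N\ge M$. Hence $\liminf_N V^N_\pi(s)\ge W^G(s)-\mathrm{OC}(s^*)$. Comparison with (3.1) proves (a).

Next, $V^N_*(s)\le V^M(s,s^*)+V^{N-M}_*(s^*)$. Letting $N\to\infty$ and then $M\to\infty$ gives

$$\limsup_N V^N_*(s)\le W^G(s)-\mathrm{OC}(s^*). \tag{3.2}$$

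Whenever $x_N=s^*$, we have $V^N_\pi(s)\ge W^G(s)$. If this happens infinitely often, then

$$\mathrm{OC}(\pi,s)\ge W^G(s)-\limsup_N V^N_*(s).$$

Now (3.2) and (a) give (b). Under the hypothesis of (c), the upper limit equals the lower limit in (3.1), which gives (c). ∎

The following example attains the bound in (b) for any positive values of the two penalties.

**Example 3.1.** Let $\alpha,\beta>0$. The states $s,s^*,y,z_1,z_2$ have *heights* $h$ equal to $0,0,-\beta,\alpha,-\alpha-\beta$, respectively. The arcs are

$$s\to s^*,\quad s^*\to s^*,\quad s^*\to y,\quad y\to s^*,\quad s\to z_1,\quad z_1\to z_2,\quad z_2\to z_1.$$

An arc $x\to x'$ costs $h(x')-h(x)$, so $-h$ is excessive at $s^*$.

For $N\ge2$, we have $V^N_*(s^*)=-\beta$, while $V^N_*(s)$ is $-\alpha-\beta$ for even $N$ and $-\beta$ for odd $N$. Thus $O(s,s^*)=\alpha$ and $\mathrm{OC}(s^*)=\beta$, and the SSP has opportunity cost $\alpha+\beta$. The policy that alternates between $s^*$ and $y$ loses $\alpha$ at even horizons and $\beta$ at odd horizons $N\ge3$. Its opportunity cost is $\max\{\alpha,\beta\}$.

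## 4. Stationary Policies and an Exchange Argument

In finite models the factor two does not depend on the presence of a steady state. In the next theorem, the number of times that a trajectory uses an arc may be infinite.

**Theorem 4.1.** *Let $\pi$ be a policy in a finite model, and let $s\in S$.*

(a) *If the trajectory of $\pi'$ from $s$ uses no arc more often than that of $\pi$, then $\mathrm{OC}(\pi',s)\le2\,\mathrm{OC}(\pi,s)$.*

(b) *Some stationary $\pi'$ satisfies the hypothesis of* (a).

The proof transfers cycles from one path to another.

**Lemma 4.1.** *Let $\xi,\eta,\zeta$ be finite paths from $s$. Suppose that $\eta$ and $\zeta$ end at the same state, that $\eta$ uses each arc at least as often as $\zeta$, and that $\xi$ visits every state on $\eta$. Then some path from $s$ visits every state on $\xi$ and has length $|\xi|+|\eta|-|\zeta|$ and cost $c(\xi)+c(\eta)-c(\zeta)$.*

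*Proof.* Remove the arcs of $\zeta$ from those of $\eta$, counting multiplicities. Among the remaining arcs, as many enter each state as leave it. They therefore split into cycles. Each cycle passes through a state on $\xi$, and can be inserted into $\xi$ there. ∎

*Proof of Theorem 4.1.* Let $\xi$ and $\zeta$ be the first $N$ stages of $\pi$ and $\pi'$. Take $N$ so large that $\xi$ visits every state that $\pi$ ever visits, and that $\pi'$ visits the last state $x$ of $\zeta$ infinitely often. Then $\pi$ also visits $x$ infinitely often.

Hence, for arbitrarily large $M$, the first $M$ stages of $\pi$ form a path $\eta$ that ends at $x$ and uses each arc at least as often as $\zeta$. Lemma 4.1 gives

$$V^M_*(s)\le V^N_\pi(s)+V^M_\pi(s)-V^N_{\pi'}(s).$$

Letting $M\to\infty$ through these values, we get $V^N_{\pi'}(s)\le V^N_\pi(s)+\mathrm{OC}(\pi,s)$. Subtract $V^N_*(s)$ and take upper limits to obtain (a).

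For (b), define $\pi'$ as follows. At a state that $\pi$ visits infinitely often, choose an arc that $\pi$ uses infinitely often. At any other state visited by $\pi$, choose the arc by which $\pi$ last leaves it. Choose arbitrarily elsewhere. Along arcs of the second kind, the time of the last visit by $\pi$ strictly increases. Arcs of the first kind lead to states visited infinitely often. Thus $\pi'$ uses each arc of the second kind at most once, as required. ∎

## 5. Computing Policies with Small Opportunity Cost

Theorem 4.1 needs a good policy to start from. The first theorem below removes this need. The second describes the exact optimum.

Let $\Lambda(n)$ be the largest least common multiple of positive integers whose sum is at most $n$. Landau [12] proved that $\ln\Lambda(n)\sim\sqrt{n\ln n}$.

**Theorem 5.1.** *Given a finite model with rational costs and a state $s$, one can compute in polynomial time a number $\theta$ and a stationary policy $\sigma$ such that*

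$$\theta\le\mathrm{OC}_*(s)\le\mathrm{OC}(\sigma,s)\le2\theta. \tag{5.1}$$

**Theorem 5.2.** *In a finite model, $\mathrm{OC}_*(s)$ is attained by a trajectory that is eventually periodic with period at most $n\Lambda(n)$. For rational costs and rational $\gamma$, one can decide in polynomial space whether $\mathrm{OC}_*(s)\le\gamma$, and whether $\mathrm{OC}_*(s)<\gamma$.*

The policy $\sigma$ may depend on $s$. Note that (5.1) decides in polynomial time whether $\mathrm{OC}_*(s)=0$.

### 5.1. *Critical Classes*

Discard the states that are not accessible from $s$. Subtract from $c$ the least mean cost of a cycle, which can be computed in polynomial time [11]. No closed path now has negative cost, and some cycle has cost zero.

Let $h(x)$ be the least cost of a path from $s$ to $x$. For an arc $x\to y$, put $\bar c=c+h(x)-h(y)\ge0$. An $N$-stage path from $s$ costs

$$h(x_N)+\sum\bar c, \tag{5.2}$$

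where the sum runs over its arcs.

Call an arc *critical* if it lies on a closed path of cost zero. Critical arcs have $\bar c=0$, so every closed path made of them has cost zero. They form disjoint strongly connected networks, which we call *classes*. Let $p_C$ be the greatest common divisor of the lengths of the closed paths in a class $C$. At each state of $C$, every sufficiently large multiple of $p_C$ is the length of a closed path in $C$. Inserting such a closed path will be called *padding*; it does not change the cost.

For a class $C$, a state $x$ of $C$, and an integer $r$, consider the paths from $s$ whose length is congruent to $r$ modulo $p_C$. Let $u(x,r)$ be the least cost of such a path that ends at $x$, or $\infty$ if there is none. Let $G_C(r)$ be the least cost of such a path that visits $C$. The latter is finite, since a path that reaches $C$ can be continued inside $C$. Put

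$$G(r)=\min_C G_C(r),\qquad G^-_C(r)=\min\{G(r'):r'\equiv r \pmod{p_C}\}.$$

**Lemma 5.1.** (a) *$V^N_*(s)=G(N)$ for all large $N$.*

(b) *For rational costs, the functions $u$, $G_C$, and $G_C^-$ can be tabulated in polynomial time.*

(c) *If $\mathrm{OC}(\pi,s)<\infty$, then $\pi$ eventually uses only the arcs of one class, and $V^N_\pi(s)-G(N)\le\mathrm{OC}(\pi,s)$ for all large $N$.*

*Proof.* Padding gives $V^N_*(s)\le G(N)$ for large $N$. By (5.2), the number of arcs with $\bar c>0$ on an optimal $N$-stage path is therefore bounded. For large $N$ the path has $n$ consecutive arcs with $\bar c=0$, and hence contains a cycle of cost zero. It thus visits some class $C$, and costs at least $G_C(N)$. This proves (a).

For (b), $u$ is a shortest route distance in a network on $S\times\mathbb Z_{p_C}$ without negative cycles. The same holds for $G_C$ after we add a bit that records a visit to $C$. This also shows that the minima exist. By the Chinese remainder theorem, $G^-_C(r)$ is the minimum of $G_{C'}(r')$ over all classes $C'$ and all $r'\in\mathbb Z_{p_{C'}}$ with $r'\equiv r\pmod{\gcd(p_C,p_{C'})}$.

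For (c), part (a) shows that $V^N_\pi(s)$ is bounded above. By (5.2), $\pi$ eventually uses only arcs with $\bar c=0$. The arcs that it uses infinitely often lie on a common closed path of cost zero, and so belong to one class. Finally, $V^N_\pi(s)-G(N)$ takes only finitely many values, so it is eventually no greater than its upper limit. ∎

For a positive multiple $p$ of $p_C$, form a network with nodes $(x,r)$, where $x$ is a state of $C$ and $r\in\mathbb Z_p$. Each arc $x\to y$ of $C$ gives arcs $(x,r)\to(y,r+1)$ with the same cost $c$. Every such arc lies on a closed path of cost zero, and satisfies $u(y,r+1)\le u(x,r)+c$. On that closed path, $u$ is therefore either always infinite or always finite. In the finite case, summing the inequalities shows that each is an equality.

Delete the nodes with $u=\infty$, and call the resulting network $\mathcal N_C(p)$. It contains a cycle, and every one of its arcs satisfies

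$$u(y,r+1)=u(x,r)+c. \tag{5.3}$$

### 5.2. *Proofs of the Theorems*

*Proof of Theorem 5.1.* Write $\mathcal N_C=\mathcal N_C(p_C)$. For a node $(x,r)$, let $\underline u(x,r)$ be the least value of $u(y,r)$ over the nodes $(y,r)$ accessible from $(x,r)$ in $\mathcal N_C$. Give the node two weights,

$$w_1(x,r)=\underline u(x,r)-G_C^-(r),\qquad w_2(x,r)=u(x,r)-G_C(r).$$

These play the parts of the two penalties in Section 3. Let $\theta$ be the least number for which some $\mathcal N_C$ has a cycle $Z$ with $w_1\le\theta$ and $w_2\le\theta$ at every node. One finds $\theta$, $C$, and $Z$ in polynomial time by trying each weight as a threshold.

We first prove the lower bound. Let $\mathrm{OC}(\pi,s)$ be finite. By Lemma 5.1(c), the pairs $(x_N,N)$ eventually follow a path in some $\mathcal N_{C'}$, and for large $N$,

$$w_2(x_N,N)\le V^N_\pi(s)-G(N)\le\mathrm{OC}(\pi,s).$$

Since $G$ is periodic, there is an $N'\ge N$ with $N'\equiv N\pmod{p_{C'}}$ and $G(N')=G^-_{C'}(N)$. The node $(x_{N'},N')$ is accessible from $(x_N,N)$, so

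$$w_1(x_N,N)\le V^{N'}_\pi(s)-G(N')\le\mathrm{OC}(\pi,s).$$

Every tail of the path in $\mathcal N_{C'}$ contains a cycle. Hence $\theta\le\mathrm{OC}(\pi,s)$.

Next we construct $\sigma$. No state occurs twice on $Z$. For if $(x,r)$ and $(x,r')$ both lie on $Z$, then $C$ has a closed path of length congruent to $r'-r$, which forces $r=r'$ in $\mathbb Z_{p_C}$. We may thus also regard $Z$ as a cycle of the model.

Choose a node $(z,r_0)$ of $Z$, and compute a path $\eta_0$ that attains $u(z,r_0)$. Stop $\eta_0$ at its first state on $Z$, and erase cycles until no state is repeated. Let $\sigma$ follow the resulting path and then go around $Z$ forever, with arbitrary actions at other states. This policy is stationary. It may, however, go around $Z$ in a different phase from the continuation of $\eta_0$. Lemma 4.1 controls the effect of this change.

Fix a large $N$, and let $\zeta$ be the first $N$ stages of $\sigma$. It ends at a state $x$ such that $(x,r)$ lies on $Z$ for some $r$. Continue $\eta_0$ around $Z$ to obtain a path $\eta$ that ends at $(x,r)$ and uses each arc at least as often as $\zeta$. By (5.3),

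$$|\eta|\equiv r\pmod{p_C},\qquad c(\eta)=u(x,r).$$

Every residue occurs on $Z$, so $Z$ has a node $(x',N)$. Continue $\eta$ in $\mathcal N_C$, first to $(x',N)$ and then to a node that attains $\underline u(x',N)$. The resulting path $\xi$ satisfies

$$|\xi|\equiv N\pmod{p_C},\qquad c(\xi)=\underline u(x',N).$$

Lemma 4.1 now gives a path that visits $C$ and has length congruent to $N+r-N=r$. Its cost is at least $G_C(r)$, so

$$G_C(r)\le\underline u(x',N)+u(x,r)-V^N_\sigma(s).$$

Since $V^N_*(s)=G(N)\ge G_C^-(N)$, we conclude that

$$V^N_\sigma(s)-V^N_*(s)\le w_1(x',N)+w_2(x,r)\le2\theta.\qquad ∎$$

*Proof of Theorem 5.2.* Let $d$ be the least common multiple of the $p_C$. The classes are disjoint, so $\sum_Cp_C\le n$ and $d\le\Lambda(n)$. Give each node $(x,r)$ of each $\mathcal N_C(d)$ the weight $u(x,r)-G(r)$. Let $\omega$ be the minimum, over the cycles of these networks, of the largest weight on the cycle.

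By Lemma 5.1(c), a policy $\pi$ with finite opportunity cost eventually moves among nodes of weight at most $\mathrm{OC}(\pi,s)$. Hence $\omega\le\mathrm{OC}_*(s)$.

Conversely, take a node $(x,r)$ on a cycle that attains $\omega$. Pad a path attaining $u(x,r)$ so that its length is congruent to $r$ modulo $d$, and then follow the cycle forever. By (5.3), the $N$-stage cost is eventually $u(x_N,N)$. This trajectory has opportunity cost $\omega$ and period at most $nd$.

For rational costs, a node has a description of polynomial length, and its weight can be computed in polynomial time. One can therefore guess, node by node and in polynomial space, a closed path whose weights are all at most $\gamma$, or all less than $\gamma$. Nondeterministic polynomial space equals PSPACE [15]. ∎

*Remark 5.1.* After our normalization, an SSP has finite opportunity cost exactly when its target has $c_f=0$. Its opportunity cost is then the cost of its route to the target minus $\min_{C,r}G_C(r)$. Thus one can evaluate an SSP, and find the best SSP over all targets, in polynomial time (compare [9, Remark 6.1]).

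*Remark 5.2.* With at most $k$ classes, $d\le n^k$. The last proof then computes $\mathrm{OC}_*(s)$ in polynomial time for fixed $k$. The models below have many classes.

## 6. Clock Models and Long Periods

The lower bounds come from enlarging Example 3.1. Fix $\alpha,\beta>0$. Let $H$ be a finite directed graph whose nodes are labeled *high* or *low*, and let $s^*$ be a high node. Assume the following.

(i) Every node is accessible from $s^*$, and some node is low.

(ii) There is a loop at $s^*$ and at no other node.

(iii) Every cycle contains a high node.

Take also a nonempty finite family of sets $E_i$ of integers. Each $E_i$ is a union of at least one, but not all, of the residue classes modulo an integer $n_i$. Put $E=\bigcup_iE_i$.

The associated *clock model* has as its states an initial state $s$, the nodes of $H$, and the *clock states* $\langle i,r\rangle$, $r\in\mathbb Z_{n_i}$. Their heights are

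$$h(x)=\begin{cases}
0,&x=s\text{ or }x\text{ is high},\\
-\beta,&x\text{ is low},\\
-\alpha-\beta,&x=\langle i,r\rangle,\ r\in E_i,\\
\alpha,&x=\langle i,r\rangle,\ r\notin E_i.
\end{cases}$$

The *ordinary arcs* are those of $H$, together with

$$s\to s^*,\qquad s\to\langle i,1\rangle,\qquad \langle i,r\rangle\to\langle i,r+1\rangle.$$

An ordinary arc $x\to y$ costs $h(y)-h(x)$. Each $x\ne s$ also has a *return arc* $x\to s$, which costs $2\alpha+\beta-h(x)$. All states are accessible from one another, and $s^*$ is the only steady state.

Call a trajectory from $s$ *safe* if it moves to $s^*$, then uses only arcs of $H$, and has $x_N$ low for all sufficiently large $N\in E$.

**Lemma 6.1.** *In a clock model the following hold.*

(a) *Assumption 2.1 is satisfied, $O(s,s^*)=\alpha$, and $\mathrm{OC}(s^*)=\beta$. The SSP that moves directly to $s^*$ has opportunity cost $\alpha+\beta$.*

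(b) *A safe trajectory has opportunity cost $\max\{\alpha,\beta\}$. Every other trajectory from $s$ has opportunity cost at least $\alpha+\beta$.*

*Proof.* A path from $s$ or $s^*$ to $x$ costs $h(x)$, plus $2\alpha+\beta$ for each return arc. If it uses a return arc, its cost is at least $\alpha$. By waiting at $s^*$, one can arrive at a low node at any sufficiently late time. Hence, for large $N$,

$$V^N_*(s^*)=-\beta,\qquad
V^N_*(s)=\begin{cases}-\alpha-\beta,&N\in E,\\-\beta,&N\notin E.\end{cases} \tag{6.1}$$

Also $c_f(s^*)=0$, $W^G(s)=0$, and $-h$ is excessive at $s^*$. This proves (a).

A trajectory that enters a clock or uses a return arc has cost at least $\alpha$ at infinitely many horizons. By (6.1), its opportunity cost is at least $\alpha+\beta$. The same bound holds for a trajectory in $H$ that is high at infinitely many $N\in E$.

For large $N$, a safe trajectory loses $\alpha$ when $N\in E$, loses $\beta$ when $x_N$ is high, and loses nothing otherwise. The first case occurs infinitely often, and so does the second, by (iii). ∎

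The next theorem shows that the period in Theorem 5.2 is essentially necessary, even for a slight improvement on the factor two.

**Theorem 6.1.** *There is a sequence of clock models, with $\alpha=\beta=1$ and $n\to\infty$ states, in which $\mathrm{OC}_*(s)=1$ and every eventually periodic trajectory from $s$ with opportunity cost less than $2$ has period at least*
$$\exp\big((1-o(1))\sqrt{n\ln n}\big).$$

*Proof.* Let $X$ be large, let $K$ be the number of primes not exceeding $X$, and let $p_1,\dots,p_k$ be the primes in $(K,X]$. Take $E_i=p_i\mathbb Z$ and $n_i=p_i$. The graph $H$ has nodes $0,1,\dots,k$, of which only $s^*=0$ is high. Its arcs are $j\to0$ for all $j$, and $j\to j+1$ for $j<k$.

Each $p_i$ exceeds $k$. Thus any $k+1$ consecutive integers contain at most one multiple of each $p_i$, and one of them lies outside $E$. We can therefore set $x_N=0$ for positive $N\notin E$, and $x_N=x_{N-1}+1$ for positive $N\in E$. This trajectory is safe, so $\mathrm{OC}_*(s)=1$.

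Now suppose a trajectory with opportunity cost less than $2$ has eventual period $T$. It is safe, and it is high at all times in some progression $N_0+jT$, $j\ge0$. If $p_i$ did not divide $T$, this progression would meet $E_i$ infinitely often. Hence $p_1\cdots p_k$ divides $T$.

By the prime number theorem,

$$\sum_i\ln p_i\sim X,\qquad n=k+2+\sum_ip_i\sim \frac{X^2}{2\ln X}.$$

Thus $X\sim\sqrt{n\ln n}$, which finishes the proof. ∎

*Remark 6.1.* It is NP-hard to approximate within a factor below two even the least opportunity cost among *stationary* policies. By [13], it is NP-complete to decide whether a directed graph has a simple path of even length from a node $s^*$ to another node $z$. Delete all loops, the arcs leaving $z$, and then the nodes not accessible from $s^*$; we may assume that $z$ remains. Make all these nodes high. Add a loop at $s^*$, a low node $y$, and the arcs $z\to y\to z$. Take $E=2\mathbb Z$ and $\alpha=\beta=1$. A stationary trajectory is safe exactly when it travels from $s^*$ to $z$ along a simple path of even length. Lemma 6.1 gives the assertion.

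## 7. The Complexity of Improving on a Steady State Policy

Consider a quantified Boolean formula

$$\Phi=Q_\nu z_\nu\cdots Q_1z_1\,\varphi(z_1,\dots,z_\nu),$$

where $\nu\ge2$ and $\varphi$ is in conjunctive normal form. Deciding whether $\Phi$ is true is PSPACE-complete [16].

**Theorem 7.1.** *Fix positive rationals $\alpha$ and $\beta$. From $\Phi$ one can construct in polynomial time a clock model with $O(s,s^*)=\alpha$ and $\mathrm{OC}(s^*)=\beta$ such that*

$$\mathrm{OC}_*(s)=\begin{cases}\max\{\alpha,\beta\},&\text{if }\Phi\text{ is true},\\ \alpha+\beta,&\text{if }\Phi\text{ is false}.\end{cases}$$

*In the first case an optimal trajectory visits $s^*$ infinitely often. In the second case an SSP is optimal.*

**Corollary 7.1.** *Consider finite models with exactly one steady state, integer costs between $-3$ and $5$, and all states accessible from one another.*

(a) *Deciding whether $\mathrm{OC}_*(s)\le1$ is PSPACE-complete.*

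(b) *Deciding whether a given SSP minimizes the opportunity cost at $s$ over all policies is PSPACE-complete.*

(c) *For each $1\le\rho<2$, computing a number between $\mathrm{OC}_*(s)$ and $\rho\,\mathrm{OC}_*(s)$ is PSPACE-hard.*

The lower bounds in the corollary follow by taking $\alpha=\beta=1$. Theorem 5.2 and Remark 5.1 give the upper bounds.

The proof of Theorem 7.1 needs two lemmas, which adapt the methods of [4, 10]. The first evaluates $\Phi$ one assignment at a time. The second reads the current assignment from residues, which the clocks will supply.

### 7.1. *Serial Evaluation*

For $0\le m<2^\nu$, let $m_1,\dots,m_\nu$ be the binary digits of $m$, least significant first. For $0\le j\le\nu$, let $v_j(m)\in\{0,1\}$ be the truth value of

$$Q_jz_j\cdots Q_1z_1\,\varphi(z_1,\dots,z_j,m_{j+1},\dots,m_\nu).$$

Call a value $b$ *decisive at level* $i$ if $(Q_i,b)$ is $(\exists,1)$ or $(\forall,0)$.

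Let $p_1,\dots,p_\nu$ now denote the first $\nu$ primes, and let $P>2^\nu$ be their product. Put $B=\{0,\dots,\nu\}\times\{0,1\}$ and $q^*=(\nu,1)$. For $q=(j,b)\in B$ and $0\le m<P$, define $\Psi(q,m)\in B$ as follows.

- If $m=0$, it is $(0,v_0(0))$.
- If $0<m<2^\nu$, let $i$ be the least index with $m_i=1$. The value is $(j,b)$ if $i\le j$. It is $(i,b)$ if $i>j$ and $b$ is decisive at level $i$. Otherwise it is $(0,v_0(m))$.
- If $m\ge2^\nu$, it is $q^*$ when $b=1$, and is undefined when $b=0$.

Extend $\Psi$ to all $m\ge0$ with period $P$.

**Lemma 7.1.** *Start with any $q_0\in B$, and put $q_{m+1}=\Psi(q_m,m)$. If $\Phi$ is true, then $q_1,\dots,q_P$ are defined and $q_P=q^*$. If $\Phi$ is false, then $\Psi(q_m,m)$ is undefined at $m=2^\nu$.*

*Proof.* Let $\lambda_l(m)$ be the value of $v_{l-1}$ at the number obtained from $m$ by setting digit $l$ to zero. It depends only on the digits above $l$. If $\lambda_l(m)$ is decisive at level $l$, then $v_l(m)=\lambda_l(m)$. If it is not decisive and $m_l=1$, then $v_l(m)=v_{l-1}(m)$.

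We claim that for $0\le m<2^\nu$, the pair $q_{m+1}=(j,b)$ satisfies

$$b=v_j(m),\quad\text{and }\lambda_l(m)\text{ is not decisive at level }l\text{ whenever }l>j\text{ and }m_l=1. \tag{7.1}$$

This is clear for $m=0$. Suppose that $q_m=(j,b)$ satisfies (7.1) for $m-1$, and let $i$ be the least index with $m_i=1$. The digits of $m-1$ are $1$ below $i$ and $0$ at $i$, and they agree with those of $m$ above $i$.

If $i\le j$, nothing in (7.1) changes. If $i>j$, the hypothesis at levels $j+1,\dots,i-1$ gives $b=v_{i-1}(m-1)=\lambda_i(m)$, and the conditions at levels above $i$ carry over to $m$. When $b$ is decisive at level $i$, we have $v_i(m)=b$, so $(i,b)$ satisfies (7.1). When it is not, the condition holds at level $i$ and is vacuous below $i$, so $(0,v_0(m))$ satisfies (7.1). This proves the claim.

All digits of $2^\nu-1$ are $1$. By (7.1), the second coordinate of $q_{2^\nu}$ is therefore the truth value of $\Phi$. The last rule for $\Psi$ completes the proof. ∎

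Write $[m\in R]$ for the indicator of the condition $m\in R$.

**Lemma 7.2.** *One can construct in polynomial time finite sets $Y_0=B,Y_1,\dots,Y_J$, maps $\delta_j:Y_{j-1}\times\{0,1\}\to Y_j$, a partial map $\mathrm{out}:Y_J\to B$, and residue classes $R_1,\dots,R_J$, each modulo one of the $p_i$, with the following property. For all $q\in B$ and $m\ge0$, the recursion*

$$y_0=q,\qquad y_j=\delta_j(y_{j-1},[m\in R_j])$$

*gives $\mathrm{out}(y_J)=\Psi(q,m)$, with one side defined exactly when the other is.*

*Proof.* Represent $m$ by its *code*, the string of bits $[m\in r+p_i\mathbb Z]$ for $1\le i\le\nu$ and $0\le r<p_i$. The length $\ell=\sum_ip_i$ of this string is polynomial in $\nu$.

Let $e_{i,r}\in[0,P)$ be the integer congruent to $r$ modulo $p_i$ and to zero modulo the other primes. In polynomial time, prepare a table of the binary expansions of the $e_{i,r}$ and of $kP$ for $0\le k<\nu$. If $\Sigma=\sum_ie_{i,\,m\bmod p_i}$, then $m\bmod P=\Sigma-kP$, where $k$ is the largest index with $kP\le\Sigma$.

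Column-by-column addition of listed integers uses logarithmic work space, since only a carry and some positions need be stored. The same holds for comparison and subtraction, and logarithmic-space computations are closed under composition. Thus any digit of $m\bmod P$ can be computed in logarithmic space from the table and the code. Beyond these digits, $\Psi$ requires only the comparison of indices, the inspection of a quantifier, and the evaluation of $\varphi$.

It follows that a fixed deterministic Turing machine computes $\Psi(q,m)$, or reports that it is undefined, in logarithmic work space. Its read-only input consists of $\Phi$, the table, $q$ written with a fixed length, and the code. The number $T$ of its configurations is polynomial, and it halts within $T$ steps. Let halting configurations remain fixed, and do the same with any configuration whose next step would exceed the space bound.

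Simulate each of the $T$ steps by $\ell$ of the maps $\delta_j$, one for each bit of the code. For $j\ge1$, an element of $Y_j$ consists of $q$, a configuration, and one stored bit; the map $\delta_1$ also supplies the initial configuration. As the $\ell$ bits go by, store the one under the input head, if the head is on the code. The last of the $\ell$ maps then performs the step. Take $J=T\ell$, and let $\mathrm{out}$ read the result from the final configuration. ∎

### 7.2. *The Reduction*

*Proof of Theorem 7.1.* The graph $H$ has $L=2J+5$ layers. For $1\le l\le5$, layer $l$ consists of the nodes $(l,q)$ with $q\in B$. For $1\le j\le J$ and $l\in\{2j+4,2j+5\}$, layer $l$ consists of the nodes $(l,y,e)$ with $y\in Y_{j-1}$ and $e\in\{0,1\}$. There is a loop at $s^*=(1,q^*)$. The other arcs, for all $e,e'\in\{0,1\}$, are

$$\begin{aligned}
(l,q)&\to(l+1,q),&&1\le l\le4,\\
(5,q)&\to(6,q,e),\\
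(2j+4,y,e)&\to(2j+5,y,e),&&1\le j\le J,\\
(2j+5,y,e)&\to(2j+6,\delta_j(y,e),e'),&&1\le j<J,\\
(L,y,e)&\to(1,\mathrm{out}(\delta_J(y,e))),&&\text{when this is defined}.
\end{aligned}$$

The low nodes are those of layers $2$, $3$, and $4$, together with all nodes $(2j+4,y,1)$ and $(2j+5,y,0)$. Delete the nodes not accessible from $s^*$. Every cycle meets layer $1$, so (i)–(iii) hold.

The clocks are given by the following sets, in which $m$ ranges over the integers:

$$\begin{aligned}
E_l&=\{mL+l\},\qquad l=2,3,4,\\
E_{2j+4}&=\{mL+2j+4:m\in R_j\},\\
E_{2j+5}&=\{mL+2j+5:m\notin R_j\}.
\end{aligned}$$

Their moduli are $L$ or $Lp_i$, so the model can be constructed in polynomial time.

Let *block* $m$ consist of the times $mL+1,\dots,mL+L$. Say that a trajectory from $s$ *passes* block $m$ if its $N$-stage cost is $-\beta$ at every $N\in E$ in the block. A cost of $-\beta$ means that $x_N$ is low and that no return arc has been used. A safe trajectory passes all sufficiently late blocks.

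Suppose a trajectory passes blocks $m$ and $m+1$. We claim that for some $q\in B$, the value $\Psi(q,m)$ is defined and

$$x_{mL+1}=(1,q),\qquad x_{(m+1)L+1}=(1,\Psi(q,m)). \tag{7.2}$$

The trajectory is in $H$ between these two times, and is low at times $mL+2$, $mL+3$, and $mL+4$. Layers $1$ and $5$ are high. Any three consecutive nodes in layers $6,\dots,L$ include a pair $(2j+4,y,e),(2j+5,y,e)$, one member of which is high. The three low nodes must therefore lie in layers $2$, $3$, and $4$. Consequently $x_{mL+l}$ lies in layer $l$ for $1\le l\le L$.

Consider the bit $e$ carried through layers $2j+4$ and $2j+5$. If $m\in R_j$, the node in the first of these layers must be low, so $e=1$. If $m\notin R_j$, the node in the second must be low, so $e=0$. Thus $e=[m\in R_j]$, and Lemma 7.2 gives (7.2).

Suppose $\Phi$ is false. By (7.2) and Lemma 7.1, for every $k\ge0$,

$$\text{no trajectory passes all of the blocks }kP,\ kP+1,\ \dots,\ kP+P. \tag{7.3}$$

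Hence no trajectory is safe. By Lemma 6.1, $\mathrm{OC}_*(s)=\alpha+\beta$, and an SSP attains this value.

Suppose $\Phi$ is true. Move to $s^*$, never use its loop, and choose $e=[m\in R_j]$ on entering layer $2j+4$ in block $m$. By Lemmas 7.1 and 7.2, this defines an infinite trajectory, which is at $s^*$ at every time $kPL+1$. It passes every block, and so is safe. Lemma 6.1 gives $\mathrm{OC}_*(s)=\max\{\alpha,\beta\}$. ∎

*Remark 7.1.* The trajectory just constructed is eventually periodic. It loses at most $\max\{\alpha,\beta\}$ at *every* horizon, since $V_*^N(s)\ge-\beta$ for all $N\notin E$. Theorem 7.1 therefore remains true with $\sup_N$ in place of $\limsup_N$ in (2.1). In the terminology of [6], after a change of signs, 1-regret determinization is PSPACE-hard over a one-letter alphabet.

### 7.3. *Randomized Policies and Linear Models*

The applications in [9] mainly have convex state spaces, so it is natural to ask whether convexity removes the difficulty. A *randomized policy* is a probability distribution on trajectories. Its opportunity cost is defined by (2.1), using expected costs.

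**Theorem 7.2.** *For the models of Corollary 7.1, deciding whether some randomized policy has opportunity cost at most $1$ at $s$ is PSPACE-hard.*

*Proof.* Use the preceding model with $\alpha=\beta=1$. If $\Phi$ is true, the safe trajectory suffices. Suppose $\Phi$ is false. For a trajectory with $N$-stage costs $V^N$, let $X_m$ be the sum of the integers $V^N+1$ over the times $N\in E$ in block $m$. This sum has at least three terms.

A term can be negative only if the first move entered a clock $l$ and $N\in E_l$. The term then equals $-1$. Since $E_l$ meets the block only once, every other term is then at least $2$, and $X_m>0$. Hence $X_m\ge0$ always, with equality only if the trajectory passes block $m$.

By (7.3), every trajectory satisfies $X_{kP}+\dots+X_{kP+P}\ge1$ for every $k$. Take expectations. For each $k$, some $N\in E$ in these blocks has expected cost at least $-1+1/((P+1)L)$, whereas $V^N_*(s)=-2$. Every randomized policy thus has opportunity cost at least $1+1/((P+1)L)$. ∎

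Given a finite model, take as states the probability distributions on its nodes. As actions, take the distributions on its arcs whose starting node has the current distribution. The resulting deterministic model has linear $c$ and $t$, and its set $D$ is a polytope. Started from the unit mass at $s$, it has the same optimal $N$-stage costs as the finite model. Each of its trajectories is realized by a randomized policy of the finite model, and each trajectory of the finite model is one of its trajectories.

Theorem 7.2 therefore shows that deciding whether opportunity cost at most $1$ can be achieved is PSPACE-hard for these linear models also. This concerns the exact decision problem only. The threshold at factor two has been proved here for finite models and nonrandomized policies.
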